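# Adam Shortens the Memory of Stochastic Dynamic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dynamic system, the noise in the present gradient also shapes the future regressors. We ask which system Adam identifies under this feedback when its stepsize is small. For every stable first-order autoregression with nonzero pole and symmetric unimodal noise, we prove that Adam with positive momentum moves the pole strictly toward the origin, whatever its other hyperparameters. We then determine the size of the effect for slow systems. A true time constant $T$ is identified as $T/((K+o(1))\log T)$ as $T\to\infty$, with an explicit $K>0$. Thus the time constant is underestimated by an unbounded factor, however close the second-moment parameter is to one. When the two moment parameters are equal and tend to one, $K$ tends to $1/2$. For autoregressions of any order, we compute the leading displacement and show that it lowers the output variance of the fitted model by a weighted sum of squared autocorrelations. Normalizing the gradient before averaging it removes these errors.

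## I. Introduction

Adam [1] divides a moving average of gradients by the square root of a moving average of their squares. It can fail on convex problems [2], although suitable moment parameters bring it near stationary points [3]. For independent and identically distributed (i.i.d.) data, Dereich and Jentzen [4] described its limits as zeros of a mean vector field. Dereich et al. [5] bounded the resulting error by a multiple of $1-\beta_2$ for large batches, where $\beta_2$ is the second-moment parameter. For a class of quadratic problems, they also showed that convergence to the minimizer is equivalent to symmetry of the data.

Recent work goes beyond i.i.d. data. Sahu et al. [6] obtained tracking bounds under distribution shift. Zheng, Jin and Guo [7] obtained tracking bounds for stochastic dynamic systems under a conditional excitation condition, which allows the regressors to depend on past noise. For fixed moment parameters, the bounds in [7] diverge as the stepsize tends to zero. They therefore leave open a basic question: *how do the dynamics identified by Adam differ from the true dynamics?*

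The closest work is that of An and Huo [8], who study how momentum and dependent data distort the policy rankings produced by adaptive optimizers, and who propose a two-run remedy. Their theory puts the offset inside the square root and explicitly excludes the original Adam denominator, which is used in [7] and here. We claim no novelty for the existence of a displacement, or for the idea of expanding it in $1-\beta_2$. Our first two results hold at fixed $\beta_2$, and the logarithmic law is absent from the first-order expansion. There is also a classical analogue: sample estimates of a positive autoregressive coefficient are biased downward [9]. That bias disappears with the sample size, whereas the one studied here persists.

The contributions are as follows.

1. *First,* we determine the direction of the error for first-order systems and all hyperparameters. Momentum always makes the identified system forget faster than the true one.
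2. *Second,* as our main result, we show that the time constant is underestimated by a factor asymptotic to $K\log T$, and we compute $K$. To our knowledge, no such law was known for Adam.
3. *Third,* for systems of any order, we give the leading displacement with a remainder uniform in the momentum, and prove that it reduces the output variance.

Section II sets up the problem. Section III states the results, and Section IV proves them. Section V evaluates the formulas, and Section VI concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_q$ is the $L^q$ norm. For a random quantity, $X=O(b)$ means $\|X\|_q\le C_qb$ for every finite $q$. Positive constants $c,C$ may change from line to line. The symbols $\odot$ and $\oslash$ denote coordinatewise product and quotient, and $0^0=1$.

## II. Problem formulation and algorithm

### A. Problem formulation

Consider the system

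$$y_{k+1}=\phi_k^{\mathrm T}\theta+\varepsilon_{k+1},\qquad \phi_k=(y_k,\dots,y_{k-d+1})^{\mathrm T}.\tag{1}$$

The following assumptions hold throughout.

**Assumption 1 (Noise).** The $\varepsilon_k$ are i.i.d., with unit variance and finite moments of all orders. Their density $f$ is bounded, even and nonincreasing on $[0,\infty)$.

**Assumption 2 (System and admissible set).** The polynomial $1-\sum_j\theta_jz^j$ has no zero in $|z|\le1$, and $\{y_k\}_{k\in\mathbb Z}$ is the stationary solution of (1). The admissible set $D$ is a product of compact intervals with $\theta$ in its interior. If $d=1$, then $[-1,1]\subset D$.

Write $y_k=\sum_n\psi_n\varepsilon_{k-n}$, with $\psi_n=0$ for $n<0$. Put $r_n=\mathbb E[y_0y_n]$ and $R=\mathbb E[\phi_0\phi_0^{\mathrm T}]$. Then $r_0\ge1$, $R\succ0$, and $|\psi_n|\le C\varrho^n$ for some $\varrho\in(0,1)$.

**Remark 1.** Unit variance is a normalization, since rescaling the data only rescales the offset $c_0$ below. Gaussian, Laplace and uniform noise are all allowed. With bounded noise and squared loss, (1) satisfies Assumptions 1–3 of [7], with no parameter drift and an excitation window of length $d$.

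### B. The Adam algorithm

The negative gradient of half the squared prediction error is

$$G_k(\vartheta)=\phi_{k-1}(y_k-\phi_{k-1}^{\mathrm T}\vartheta).$$

Fix $\beta_1,\beta_2\in[0,1)$ and $c_0>0$, and put $\delta_i=1-\beta_i$. Starting from $m_0=v_0=0$ and $\hat\theta_0\in D$, Adam computes

$$\begin{aligned}
m_k&=\beta_1m_{k-1}+\delta_1G_k(\hat\theta_{k-1}),\\
v_k&=\beta_2v_{k-1}+\delta_2\,G_k(\hat\theta_{k-1})\odot G_k(\hat\theta_{k-1}),\\
\hat\theta_k&=\Pi\bigl(\hat\theta_{k-1}+\alpha_k\,m_k\oslash(\sqrt{v_k}+c_0\mathbf 1)\bigr).
\end{aligned}\tag{2}$$

Here $\Pi$ clips each coordinate to $D$. On a box this is the weighted projection of [7], so (2) with constant stepsize is the algorithm studied there.

**Definition 1.** A deterministic sequence $\alpha_k>0$ is *regular* if $\alpha_k\to\bar\alpha\in[0,\infty)$, $\alpha_{k+1}/\alpha_k\to1$ and $\sum_k\alpha_k=\infty$. Adam *settles in* a compact set $J$ if for every $\eta>0$ there is $\alpha_*>0$ such that

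$$\limsup_{k\to\infty}\mathbb E\,\mathrm{dist}(\hat\theta_k,J)^2\le\eta$$

for every $\hat\theta_0\in D$ and every regular sequence with $\bar\alpha\le\alpha_*$.

This covers small constant stepsizes. For $\alpha_k=k^{-\gamma}$ with $0<\gamma\le1$, it gives mean-square convergence to $J$.

We use the weights $a_l=\delta_1\beta_1^l$ and $w_l=\delta_2\beta_2^l$, $l\ge0$.

## III. The main results

### A. The identified pole

**Theorem 1.** *Let $d=1$, $\beta_1,\beta_2\in[0,1)$ and $c_0>0$. Adam settles in a compact interval $J$ with the following properties.*

1. *If $\beta_1=0$ or $\theta=0$, then $J=\{\theta\}$.*
2. *If $\beta_1>0$, then $J\subset(0,\theta)$ for $\theta>0$, and $J\subset(\theta,0)$ for $\theta<0$.*

**Remark 2.** Each $G_k(\theta)$ is symmetric given the past, so the cause is not the asymmetry studied in [5]. For $\theta>0$, a noise sample that pushes the output away from zero raises the estimate. It also enlarges the later gradients, so its remaining momentum is divided by a larger denominator. A sample that pushes the output toward zero receives the opposite treatment.

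### B. The identified time constant

For $d=1$ and $0<\theta<1$, let $T=1/(1-\theta)$ be the time constant. Let $e_0,e_1,\dots$ be i.i.d. with density $f$, and put $N=(\sum_lw_le_l^2)^{1/2}$. Define

$$K_1=\sum_{l\ne i}a_iw_l\,\mathbb E\frac{e_l^2}{N^3},\qquad
K_2=\sum_{l<i}a_iw_l\,\mathbb E\frac{e_i^2e_l^2}{N^3},\qquad K=\frac{K_2}{K_1},\tag{3}$$

where the sums run over pairs of nonnegative integers.

**Theorem 2.** *Let $d=1$, and fix $f$, $\beta_1,\beta_2\in(0,1)$ and $c_0>0$. Then $0<K<\infty$. As $\theta\uparrow1$, uniformly over $\vartheta$ in the interval $J$ of Theorem 1,*

$$\frac1{1-\vartheta}=\frac{T}{(K+o(1))\log T}.\tag{4}$$

*Moreover, as $\beta_2\uparrow1$, uniformly in $\beta_1\in(0,1)$,*

$$K=(1+o(1))\,\frac{\beta_1(1-\beta_2)}{1-\beta_1\beta_2}.\tag{5}$$

**Remark 3.** The proof shows where the logarithm comes from. At output level $y$, the restoring force is about $K_1(\theta-\vartheta)|y|$, while the effect in Remark 2 contributes about $-K_2/|y|$. Every dyadic range of levels between $1$ and $\sqrt T$ contributes about equally to the mean of the second term.

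**Remark 4.** One-step prediction hardly reveals the error, since the excess squared error $(\theta-\vartheta)^2r_0$ is $O(T^{-1}\log^2T)$. At horizon $T$, however, the true impulse response tends to $1/\mathrm e$, while the fitted one is

$$\vartheta^{T}=T^{-K+o(1)}.$$

Asymptotically, the fitted model loses all predictive value on the system's own time scale.

### C. Systems of higher order

For a stable parameter $\vartheta$, let $\mathrm{Var}(\vartheta)$ be the output variance of (1) with $\vartheta$ in place of $\theta$. This is the squared $H_2$ norm of the model. Put

$$\chi=\frac{\delta_1\delta_2}{1-\beta_1\beta_2},\qquad u_j=\sum_{n\ge1}\beta_1^nr_n\psi_{n-j},\quad 1\le j\le d.$$

**Theorem 3.** *Fix $d,\theta,f,D$ and $c_0$. There is $\delta_*>0$ such that, for $\delta_2\le\delta_*$ and every $\beta_1\in[0,1)$, Adam settles in a single stable point $\theta_\beta$. This point satisfies*

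$$\theta_\beta=\theta-\frac{\chi}{r_0+c_0\sqrt{r_0}}\,R^{-1}u+O(\beta_1\chi\sqrt{\delta_2}),\tag{6}$$

$$\frac{\mathrm{Var}(\theta_\beta)}{\mathrm{Var}(\theta)}
=1-\frac{2\chi}{1+c_0/\sqrt{r_0}}\sum_{n\ge1}\beta_1^n\Bigl(\frac{r_n}{r_0}\Bigr)^2+O(\beta_1\chi\sqrt{\delta_2}).\tag{7}$$

*The implied constants do not depend on $\beta_1$ or $\beta_2$.*

**Remark 5.** If $\theta\ne0$ and $\beta_1>0$, the sum in (7) is positive. The variance is then underestimated for all $\beta_2$ close to one, wherever the poles lie. For $d=1$, the leading term in (6) is only $O(1/T)$ as $T\to\infty$, so it misses the logarithm in (4).

## IV. Proofs of the main theorems

For scalar sequences, put $\langle g,g'\rangle_w=\sum_lw_lg_lg_l'$ and $|g|_w^2=\langle g,g\rangle_w$. Define

$$\Psi(v)=\frac1{\sqrt v+c_0},\qquad \mathcal A(g)=\frac{\sum_la_lg_l}{|g|_w+c_0}.$$

The triangle inequality gives

$$\begin{aligned}
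|\mathcal A(g)|&\le c_0^{-1}\sum_la_l|g_l|,\\
|\mathcal A(g)-\mathcal A(g')|&\le c_0^{-1}\sum_la_l|g_l-g_l'|+c_0^{-2}|g-g'|_w\sum_la_l|g_l|.
\end{aligned}\tag{8}$$

The Adam step at a frozen parameter, and its mean, are

$$H_{k,j}(\vartheta)=\mathcal A\bigl((G_{k-l,j}(\vartheta))_{l\ge0}\bigr),\qquad h(\vartheta)=\mathbb EH_0(\vartheta).$$

Thus $h$ is the vector field of [4], formed from dependent data. By (8), the supremum and the Lipschitz constant of $H_0$ on $D$ have all moments. In particular, $h$ is continuous.

The first lemma is a version of the averaging method of [10].

**Lemma 1.** *Let $W$ be Lipschitz on $D$, with $W\ge c\,\mathrm{dist}(\cdot,J)^2$. Suppose that for every $\eta>0$ there are $c_\eta,t_\eta>0$ such that*

$$W\bigl(\Pi(\vartheta+th(\vartheta))\bigr)\le W(\vartheta)-c_\eta t\,(W(\vartheta)-\eta)\tag{9}$$

*for $\vartheta\in D$ and $0<t\le t_\eta$. Then Adam settles in $J$.*

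*Proof.* Let $\xi_k=m_k\oslash(\sqrt{v_k}+c_0\mathbf1)$. It is obtained by applying $\mathcal A$ coordinatewise to the entries $G_{k-l}(\hat\theta_{k-l-1})$, $l<k$, followed by zeros. Hence $\xi_k=O(1)$ and $\hat\theta_k-\hat\theta_{k-1}=O(\alpha_k)$.

Fix a block length $B$, and let $n<k\le n+B$. The $L^2$ distance between the $l$th entry above and $G_{k-l}(\hat\theta_n)$ is uniformly bounded. Its upper limit as $n\to\infty$ is at most $C(l+B)\bar\alpha$. By (8) and dominated convergence,

$$\limsup_{n\to\infty}\max_{n<k\le n+B}\mathbb E\|\xi_k-H_k(\hat\theta_n)\|\le CB\bar\alpha.\tag{10}$$

Next, as $B\to\infty$,

$$\omega_B:=\frac1B\,\mathbb E\max_{i\le B}\sup_{\vartheta\in D}\Bigl\|\sum_{k=1}^i(H_k(\vartheta)-h(\vartheta))\Bigr\|\to0.$$

For a single $\vartheta$, this follows from the ergodic theorem and boundedness in $L^2$. A finite net and the integrable Lipschitz constant give the supremum.

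Scalar clipping satisfies $(\Pi z-\Pi z')_+\le(z-z')_+$. By induction, two clipped recursions with a common initial value differ by at most the largest absolute sum of consecutive differences of their increments. Compare (2) with the recursion whose increments all equal $\alpha_nh(\hat\theta_n)$. With $t_n=B\alpha_n$, we obtain

$$\hat\theta_{n+B}=\Pi(\hat\theta_n+t_nh(\hat\theta_n))+t_n\mathcal E_n,\qquad
\limsup_n\mathbb E\|\mathcal E_n\|\le C(\omega_B+B\bar\alpha).$$

Choose $B$ large and then $\alpha_*$ small. For large $n$, we have $c_\eta t_n<1$ and

$$\mathbb EW(\hat\theta_{n+B})-2\eta\le(1-c_\eta t_n)\bigl(\mathbb EW(\hat\theta_n)-2\eta\bigr).$$

By regularity, $\sum t_n$ diverges along each residue class modulo $B$. Therefore $\limsup_n\mathbb EW(\hat\theta_n)\le2\eta$. ∎

The next lemma combines a Laplace transform with the interval argument behind the theorems of Wintner and Anderson on symmetric unimodality [11].

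**Lemma 2.** *Let $d=1$. If $\beta_1\theta=0$, then $h(\vartheta)$ has the sign of $\theta-\vartheta$. Otherwise, $h(\vartheta)>0$ for $\vartheta\le\min(0,\theta)$, and $h(\vartheta)<0$ for $\vartheta\ge\max(0,\theta)$.*

*Proof.* We have $\Psi(v)=\int_0^\infty \mathrm e^{-c_0t}\mathrm e^{-t\sqrt v}\,dt$, and $\mathrm e^{-t\sqrt v}=\mathbb E\,\mathrm e^{-vt^2/(2Z^2)}$ for a standard normal $Z$. Hence $\Psi(v)=\int \mathrm e^{-\lambda v}\nu(d\lambda)$ for a finite positive measure $\nu$ on $(0,\infty)$. Consequently,

$$h(\vartheta)=\sum_la_l\int\mathbb E\Bigl[G_{-l}\exp\Bigl(-\lambda\sum_iw_iG_{-i}^2\Bigr)\Bigr]\nu(d\lambda).\tag{11}$$

Fix $\lambda>0$, and set

$$Q_l(y)=\mathbb E\Bigl[\exp\Bigl(-\lambda\sum_{i<l}w_iG_{-i}^2\Bigr)\Bigm|y_{-l}=y\Bigr].$$

By the Markov property, $Q_0=1$ and $Q_{l+1}(y)=L_l(\lambda w_ly^2,y)$, where

$$L_l(b,y)=\int \mathrm e^{-b(z-\vartheta y)^2}f(z-\theta y)\,Q_l(z)\,dz.$$

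We claim that every $Q_l$ is even and nonincreasing in $|y|$. Assume this for $l$, and write each of the three factors as an integral of indicators of its level sets. These sets are intervals with centers $\gamma_iy$, where $(\gamma_1,\gamma_2,\gamma_3)=(\vartheta,\theta,0)$. Their radii $\rho_i\in[0,\infty]$ do not depend on $y$. Their intersection has length

$$\Bigl(\min_{i,j}\bigl\{\rho_i+\rho_j-|\gamma_i-\gamma_j||y|\bigr\}\Bigr)_+ .$$

Thus $L_l(b,y)$ is even in $y$ and nonincreasing in $|y|$. It is also nonincreasing in $b$, which proves the claim.

In the $l$th term of (11), condition on the history up to time $-l-1$, and put $r=|y_{-l-1}|$. Almost surely $r>0$. The result is $\exp(-\lambda\sum_{i>l}w_iG_{-i}^2)$ times

$$r\int_0^\infty t\,\mathrm e^{-\lambda w_lr^2t^2}
\Bigl[f(t+(\vartheta-\theta)r)\,Q_l(t+\vartheta r)-f(t-(\vartheta-\theta)r)\,Q_l(t-\vartheta r)\Bigr]dt.$$

The bracket is nonpositive if $\vartheta\ge\max(0,\theta)$ and nonnegative if $\vartheta\le\min(0,\theta)$.

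It remains to check strictness. For $l=0$ and any $\vartheta$, the bracket has the weak sign of $\theta-\vartheta$. Its integral over $t>0$ has absolute value $\mathbb P(|\varepsilon_0|<|\vartheta-\theta|r)$, which is positive unless $\vartheta=\theta$. This settles all cases except $\vartheta=\theta\ne0$ with $\beta_1>0$.

In that case $Q_1(y)=\mathbb E\,\mathrm e^{-\lambda w_0y^2\varepsilon_0^2}$ is strictly decreasing in $|y|$. The bracket for $l=1$ is then nonzero wherever $f(t)>0$, and $a_1>0$. ∎

Lemmas 3–5 concern the setting of Theorem 2. Their constants may depend on $f,\beta_1,\beta_2,c_0$, but not on $\theta$ near one or on $x=\theta-\vartheta\in[0,1]$. Take $e_l=\varepsilon_{-l}$. For $z\ge0$, put

$$X_l=e_l+z,\qquad A_z=\sum_la_lX_l,\qquad N_z=|X|_w,\qquad F(z)=\mathbb E[A_z/N_z].$$

We will use the Hilbert space inequality

$$0\le|X+\Delta|_w-|X|_w-\frac{\langle X,\Delta\rangle_w}{|X|_w}\le\frac{|\Delta|_w^2}{2|X|_w}.\tag{12}$$

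**Lemma 3.** *We have $N_z^{-1}=O(1/(1+z))$ and $0<K_1,K_2<\infty$. The function $F$ is bounded, and for $z\ge0$,*

$$F(z)=K_1z+O(z^2),\qquad F(z)\ge c\min(z,1).$$

*Proof.* Since $N_z^2\ge w_m\sum_{l<m}X_l^2$ and $f$ is bounded, $\mathbb P(N_z\le t)\le C_mt^m$ for every $m$, uniformly in $z$. So $N_z^{-1}=O(1)$, which gives the assertion on $K_1,K_2$. The inequality $z\le N+N_z$ then gives $(1+z)/N_z=O(1)$.

For $z\le1$, apply (12) to the sequences $e$ and $z\mathbf1$. This yields

$$\frac{A_z}{N_z}=\frac{A_0}N+z\Bigl(\frac1N-\frac{A_0\sum_lw_le_l}{N^3}\Bigr)+O(z^2).$$

The signs of the $e_l$ are independent and symmetric given their absolute values. Hence the first term has mean zero, and the coefficient of $z$ has mean $\sum_ia_i\mathbb E[(N^2-w_ie_i^2)/N^3]=K_1$.

Given the other coordinates, $X_l/N_z$ is an odd, strictly increasing function of $X_l$. Thus $F(z)>0$ for $z>0$. Finally, $A_z/N_z$ is bounded in $L^2$, is continuous in $z$, and tends to $1$ as $z\to\infty$. So $F$ is continuous and tends to $1$. The remaining assertions follow. ∎

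We now freeze the present output. For $y\in\mathbb R$, put

$$Y_l=\theta^{-l-1}\Bigl(y-\sum_{i\le l}\theta^ie_i\Bigr),\qquad
\Gamma_l=Y_l(e_l+xY_l),\qquad \mathcal H(y)=\mathcal A(\Gamma).$$

Substituting $y=y_0$ gives $Y_l=y_{-l-1}$ and $\mathcal H(y_0)=H_0(\vartheta)$.

Fix $\kappa>1$ with $\beta_1\kappa<1$ and $\beta_2\kappa^2<1$. For $\theta$ near one, $(l+1)^4\theta^{-2l}\le C\kappa^l$. Hence, for deterministic $y$,

$$\Gamma_l=O(\kappa^l(1+y^2)),\qquad \mathcal H(y)=O(1+y^2).\tag{13}$$

**Lemma 4.** *For deterministic $|y|\le T$, we have $\mathcal H(y)=O(1)$. If $1\le|y|\le T$, then*

$$\mathbb E\mathcal H(y)=F(x|y|)-\frac{K_2}{|y|}+O\Bigl(\min\Bigl\{x,\frac1{|y|}\Bigr\}+\frac1{y^2}+\frac1T\Bigr).\tag{14}$$

*Proof.* Changing all signs shows that $\mathcal H(-y)$ and $\mathcal H(y)$ have the same law. In view of (13), we may assume $1\le y\le T$. Put $t=1/y$, $z=xy$ and $S_l=\sum_{i\le l}e_i$. Then

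$$Y_l/y=1-tS_l+O\bigl((l+1)^2\theta^{-l}/T\bigr).$$

Since $1/T\le t\le1$, it follows that $\Gamma_l/y=X_l+\Delta_l$, where

$$\Delta_l=O(\kappa^l(1+z)t),\qquad \Delta_l=-te_lS_l+O\bigl(\kappa^l(zt+1/T)\bigr).\tag{15}$$

Define $\zeta$ by $|X+\Delta|_w+c_0t=N_z(1+\zeta)$. By (12), (15) and Lemma 3,

$$\zeta=\frac{\langle X,\Delta\rangle_w}{N_z^2}+\frac{c_0t}{N_z}+O(t^2)=O(t).$$

To avoid a lower bound on $1+\zeta$, use the exact identity

$$\mathcal H(y)=\frac{A_z+\sum_la_l\Delta_l}{N_z}\,(1-\zeta+\zeta^2-\zeta^3)+\zeta^4\mathcal H(y).$$

Its last term is $O(t^2)$ by (13). Therefore

$$\mathcal H(y)=\frac{A_z}{N_z}+\frac{\sum_la_l\Delta_l}{N_z}-\frac{A_z\langle X,\Delta\rangle_w}{N_z^3}-\frac{c_0tA_z}{N_z^2}+O(t^2).\tag{16}$$

The first term is $O(1)$ and the next three are $O(t)$. This proves $\mathcal H(y)=O(1)$. It also proves (14) when $z>1$, because then $\min\{x,t\}=t$.

Let $z\le1$. In the three correction terms of (16), replace $X,A_z,N_z,\Delta_l$ by $e,A_0,N,-te_lS_l$. By (15) and $|N_z-N|\le z$, the cost is $O(zt+1/T)=O(x+1/T)$. The term containing $c_0$ now has mean zero. By sign symmetry, the other two have total mean

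$$-t\sum_ia_i\,\mathbb E\Bigl[\frac{e_i^2}N-\frac{e_i^2\sum_{l\ge i}w_le_l^2}{N^3}\Bigr]=-tK_2.$$

This proves (14). ∎

The actual output $y_0$ depends on the $e_l$. The next lemma shows that this dependence does not affect the logarithmic term. Put $s=(1-\theta^2)^{-1/2}$, so that $s^2\sim T/2$.

**Lemma 5.** *There is a random variable $Y=O(s)$, with a density $p$ not depending on $x$, such that $s\,p(s\,\cdot)$ converges uniformly to the standard normal density as $\theta\uparrow1$, and*

$$h(\theta-x)=\int_{|y|\le T}\mathbb E\mathcal H(y)\,p(y)\,dy+O\bigl(s^{-1}\sqrt{\log s}\bigr).\tag{17}$$

*Proof.* The Marcinkiewicz–Zygmund inequality gives $y_0=O(s)$. Let $\mathcal H^{(n)}$ be $\mathcal H$ with all $\Gamma_l$, $l\ge n$, replaced by zero. Choose $n=\lceil C_1\log s\rceil$ with $C_1$ large. By (8), (13) and $G_k(\vartheta)=O(s^2)$,

$$H_0(\vartheta)-\mathcal H^{(n)}(y_0)=O(s^{-2}),\qquad
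\mathcal H(y)-\mathcal H^{(n)}(y)=O(s^{-2})\quad(|y|\le T).\tag{18}$$

Write $y_0=Y+U$, where $Y=\theta^ny_{-n}$ and $U=\sum_{l<n}\theta^le_l=O(\sqrt n)$. The variable $Y$ is independent of $e_0,\dots,e_{n-1}$.

We first describe its density. The characteristic function $\hat f$ equals $1-t^2/2+o(t^2)$ near zero and has modulus below one elsewhere. It is $O(1/|t|)$ because $f$ has bounded variation. Hence $|\hat f(t)|\le(1+t^2)^{-c}$ for some $c>0$.

The characteristic function of $Y/s$ is $\prod_{l\ge n}\hat f(\theta^lt/s)$. It tends to $\mathrm e^{-t^2/2}$, since $\theta^n\to1$. For large $s$, at least $s^2$ of its factors have $\theta^l\ge1/2$, so its modulus is at most

$$\bigl(1+t^2/(4s^2)\bigr)^{-cs^2}\le C(1+t^2)^{-2}.$$

Fourier inversion gives $p\in C^1$ and the asserted uniform convergence. Symmetric unimodality is preserved by convolution and weak limits [11, Ch. 1]. Thus $\int|p'|=2p(0)=O(1/s)$.

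Since $\mathcal H^{(n)}(y_0)=O(s^2)$ and $\mathbb P(|y_0|>T)\le C_qs^{-q}$ for every $q$, independence gives

$$h(\theta-x)=\int_{|y|\le T}\mathbb E\bigl[\mathcal H^{(n)}(y)\,p(y-U)\bigr]dy+O(s^{-2}).$$

By Lemma 4 and (18), $\|\mathcal H^{(n)}(y)\|_2\le C$ on this range. Also,

$$|p(y-U)-p(y)|\le\int|p'(y-t)|\,\mathbf 1_{\{|t|\le|U|\}}\,dt.$$

By the Cauchy–Schwarz and Minkowski inequalities, replacing $p(y-U)$ by $p(y)$ costs at most

$$C\Bigl(\int|p'|\Bigr)\int\mathbb P(|U|\ge|t|)^{1/2}dt\le\frac{C\|U\|_4}s\le\frac{C\sqrt n}s.$$

A second use of (18) proves (17). ∎

In the last two lemmas the system is fixed, $\delta_2$ is small, and constants do not depend on $\beta_1,\beta_2$.

**Lemma 6.** *If $Z_k$ is a fixed polynomial in $y_k,\dots,y_{k-d}$, then*

$$\sum_lw_l(Z_{-l}-\mathbb EZ_0)=O(\sqrt{\delta_2}).$$

*For each $q\ge1$ and $1\le j\le d$, the variables $\sum_lw_l\varepsilon_{-l}^2y_{-l-j}^2$ and $\sum_lw_l\varepsilon_{-l}^2$ have bounded moments of order $-q$ as $\delta_2\to0$.*

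*Proof.* We use martingale projections as in [12]. Let $\mathcal F_k=\sigma(\varepsilon_i:i\le k)$. Resampling $\varepsilon_{k-i}$ changes $Z_k$ by $O(\varrho^i)$. Hence

$$\mathbb E[Z_k\mid\mathcal F_{k-i}]-\mathbb E[Z_k\mid\mathcal F_{k-i-1}]=O(\varrho^i).$$

For fixed $i$, these are martingale differences in $k$. Since $\sum_lw_l^2\le\delta_2$, Burkholder's inequality bounds their weighted sum by $O(\varrho^i\sqrt{\delta_2})$. Summing over $i\ge0$ proves the first assertion.

Let $n=\lfloor1/\delta_2\rfloor\ge8q$. We have $w_l\ge c/n$ for $l<n$, so the arithmetic–geometric mean inequality gives

$$\sum_lw_l\varepsilon_{-l}^2y_{-l-j}^2\ge c\prod_{l<n}|\varepsilon_{-l}|^{2/n}\prod_{l<n}|y_{-l-j}|^{2/n}.$$

Since $f$ is bounded, $C_f=\sup_t\mathbb E|t+\varepsilon_0|^{-1/2}$ is finite. Jensen's inequality gives $\mathbb E|t+\varepsilon_0|^{-4q/n}\le C_f^{8q/n}$. By successive conditioning, each product has moment of order $-2q$ at most $C_f^{8q}$. Now apply Cauchy–Schwarz. For the second variable, only the first product is needed. ∎

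Let $\bar V_j(\vartheta)=\mathbb EG_{0,j}(\vartheta)^2\ge r_0$, and define $b(\vartheta)$ by

$$h_j(\vartheta)=\Psi(\bar V_j(\vartheta))\,\bigl[R(\theta-\vartheta)+b(\vartheta)\bigr]_j.\tag{19}$$

Let $\|\cdot\|_*$ be the supremum norm plus the Lipschitz constant on $D$.

**Lemma 7.** *We have $\|b\|_*\le C\sqrt{\delta_2}$ and*

$$b(\theta)=-\frac{\chi}{r_0+c_0\sqrt{r_0}}\,u+O(\beta_1\chi\sqrt{\delta_2}).$$

*Proof.* Fix $j$ and omit it from $G$ and $\bar V$. Put $M=\sum_la_lG_{-l}$ and $V=\sum_lw_lG_{-l}^2$. Since $\mathbb EM=[R(\theta-\vartheta)]_j$,

$$b_j=\mathbb E[M\Xi],\qquad \Xi=\Psi(V)/\Psi(\bar V)-1.$$

The triangle inequality shows that $\|M\|_*$ and $\|\sqrt V\|_*$ are $O(1)$. Hence so is $\|\Xi\|_*$. Lemma 6, applied to the coefficients of the quadratic polynomial $V(\vartheta)$, gives $\tau:=\|V-\bar V\|_*=O(\sqrt{\delta_2})$.

On $\{\tau\le1/2\}$ we have $V\ge1/2$, and smoothness of $\Psi$ gives $\|\Xi\|_*\le C\tau$. The indicator of the complementary event is at most $2\tau$. Thus $\|\Xi\|_*=O(\sqrt{\delta_2})$, which proves the first assertion.

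Now let $\vartheta=\theta$, so that $G_k=\varepsilon_ky_{k-j}$ and $\bar V=r_0$. Fix $l$, and let $V'$ be obtained from $V$ by reversing the sign of $\varepsilon_{-l}$. This preserves the law of the noise, reverses $G_{-l}$, and leaves $G_{-i}^2$ unchanged for $i\ge l$. Therefore $V-V'=O(\sum_{i<l}w_i\varrho^{l-i})$ and

$$\mathbb E[G_{-l}\Psi(V)]=-\tfrac12\mathbb E[G_{-l}(V-V')\Lambda],\qquad
\Lambda=\frac{\Psi(V)\Psi(V')}{\sqrt V+\sqrt{V'}}.$$

Put $\Lambda_0=\Psi(r_0)^2/(2\sqrt{r_0})$. Then

$$|\Lambda-\Lambda_0|\le C(1+V^{-1/2})(|V-r_0|+|V'-r_0|),$$

so $\|\Lambda-\Lambda_0\|_2\le C\sqrt{\delta_2}$ by Lemma 6.

For $n\ge1$, separating the term $\psi_{n-j}\varepsilon_0$ from $y_{n-j}$ gives

$$\mathbb E[G_0G_n^2]=\mathbb E[\varepsilon_0y_{-j}y_{n-j}^2]=2\psi_{n-j}r_n.$$

Since $\frac12\mathbb E[G_{-l}(V-V')]=\sum_{i<l}w_i\mathbb E[G_{-l}G_{-i}^2]$, we obtain

$$\mathbb E[G_{-l}\Psi(V)]=\sum_{i<l}w_i\Bigl[-2\Lambda_0\psi_{l-i-j}r_{l-i}+O(\varrho^{l-i}\sqrt{\delta_2})\Bigr].$$

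Multiply by $a_l/\Psi(r_0)$ and sum over $l$. The identity $\sum_ia_{i+n}w_i=\chi\beta_1^n$ gives the result. ∎

***Proof of Theorem 1.*** Let $J$ be the convex hull of the zeros of $h$ in $D$. By Lemma 2 and continuity, $J$ is nonempty, compact and located as stated. Moreover, $h>0$ to its left and $h<0$ to its right.

Take $W=\mathrm{dist}(\cdot,J)^2$. Then $W'h\le0$, with strict inequality outside $J$. By compactness, $W'h\le-c_\eta(W-\eta/2)$ on $D$ for some $c_\eta>0$. Clipping does not increase $W$, so

$$W(\Pi(\vartheta+th))\le W+tW'h+t^2h^2.$$

This gives (9) for small $t$, and Lemma 1 applies. ∎

***Proof of Theorem 2.*** Put $\mu=\sqrt{2/\pi}$. The properties of $Y$ in Lemma 5 give $\sup p=O(1/s)$, $\mathbb P(|Y|\ge s)\ge c$, and

$$\mathbb E|Y|\sim\mu s,\qquad \int_{1\le|y|\le T}\frac{p(y)}{|y|}\,dy\sim\mu\,\frac{\log s}s.$$

Insert Lemma 4 into (17). Since $F$ is bounded, extending its integral to all of $\mathbb R$ costs $O(1/s)$. Uniformly for $x\in[0,1]$,

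$$h(\theta-x)=\mathbb EF(x|Y|)-(\mu K_2+o(1))\frac{\log s}s+O\bigl(\mathbb E\min\{x,1/|Y|\}\bigr).\tag{20}$$

Let $\theta-x$ be a zero of $h$. By Lemma 2, $0<x<1$. If $x\ge1/s$, Lemma 3 bounds the first term of (20) below by a positive constant, while the other terms are $O(s^{-1}\log s)$. This is impossible for large $s$.

Thus $x<1/s$, the last term of (20) is $O(1/s)$, and

$$\mathbb EF(x|Y|)=(\mu K_2+o(1))\,s^{-1}\log s.$$

The left side is at least $cxs$, so $xs\to0$. By Lemma 3, it therefore equals $(\mu K_1+o(1))xs$. Uniformly over all zeros,

$$x=(K+o(1))\frac{\log s}{s^2}=(K+o(1))\frac{\log T}T.$$

Both endpoints of $J$ are zeros, and $1-\vartheta=1/T+x$. This proves (4).

As $\beta_2\uparrow1$, Lemma 6 gives $N^{-3}\to1$ in $L^2$. Every expectation in (3) then tends to one, uniformly over $i\ne l$. Finally,

$$\sum_{l\ne i}a_iw_l=1-\chi,\qquad \sum_{l<i}a_iw_l=\frac{\beta_1\delta_2}{1-\beta_1\beta_2},$$

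and $\chi\le\delta_2$. This proves (5). ∎

***Proof of Theorem 3.*** For small $\delta_2$, Lemma 7 shows that $\vartheta\mapsto\theta+R^{-1}b(\vartheta)$ is a contraction from $D$ into a small ball about $\theta$. Its fixed point $\theta_\beta$ is stable and interior to $D$, and

$$\theta_\beta-\theta=R^{-1}b(\theta)+O\bigl(\sqrt{\delta_2}\,\|b(\theta)\|\bigr).$$

Since $u=O(\beta_1)$, this gives (6).

To show that Adam settles there, put $x=\vartheta-\theta_\beta$, $W=x^{\mathrm T}Rx$ and $z=R(\vartheta-\theta)-b(\vartheta)$. By Lemma 7, $\|z-Rx\|\le C\sqrt{\delta_2}\|x\|$. By (19), the $j$th coordinate of $\Pi(\vartheta+th)-\vartheta$ is $-t\lambda_j\Psi(\bar V_j)z_j$ for some $\lambda_j\in[0,1]$.

If $x_jz_j>0$, this coordinate moves toward the interior point $\theta_\beta$. It is not clipped when $t$ is small, uniformly in $\vartheta$, so $\lambda_j=1$. Hence

$$c\|x\|^2\le x^{\mathrm T}z\le\sum_{j:\,x_jz_j>0}x_jz_j\le\|x\|\Bigl(\sum_j\lambda_jz_j^2\Bigr)^{1/2}.$$

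The numbers $\Psi(\bar V_j)$ are bounded above and away from zero. The change in $W$ is therefore at most

$$-2t\sum_j\lambda_j\Psi(\bar V_j)z_j^2+C(t\sqrt{\delta_2}+t^2)\|x\|^2\le-ctW$$

for small $\delta_2$ and $t$. Lemma 1 applies with $J=\{\theta_\beta\}$.

It remains to prove (7). Define $P:\mathbb R^d\to\ell^2$ by $P_{nj}=\psi_{n-j}$, $n\ge1$. Put $\mathbf r=(r_n)_{n\ge1}$ and $\mathbf r_\beta=(\beta_1^nr_n)_{n\ge1}$. Then $R=P^{\mathrm T}P$ and $u=P^{\mathrm T}\mathbf r_\beta$.

Differentiating the transfer function gives $\partial_j\psi_m=\sum_n\psi_{n-j}\psi_{m-n}$. Since $\mathrm{Var}(\theta)=\sum_m\psi_m^2$, it follows that $\nabla\mathrm{Var}(\theta)=2P^{\mathrm T}\mathbf r$.

The columns of $P$ form a basis of the sequences satisfying $g_n=\sum_j\theta_jg_{n-j}$ for $n>d$. By the Yule–Walker equations, $\mathbf r$ is such a sequence. It is therefore fixed by the orthogonal projection $P(P^{\mathrm T}P)^{-1}P^{\mathrm T}$, and

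$$\nabla\mathrm{Var}(\theta)^{\mathrm T}R^{-1}u=2\,\mathbf r^{\mathrm T}\mathbf r_\beta=2\sum_{n\ge1}\beta_1^nr_n^2.$$

Taylor's formula, (6) and $\mathrm{Var}(\theta)=r_0$ now give (7). ∎

## V. Examples

**Hyperparameters.** The table evaluates $\chi$ and the leading expression in (5). These are values of the formulas, not simulation results.

| $(\beta_1,\beta_2)$ | $\chi$ | $\beta_1\delta_2/(1-\beta_1\beta_2)$ |
|---|---|---|
| $(0.1,\ 0.99)$, used in [7] | 0.0100 | 0.0011 |
| $(0.9,\ 0.999)$ | 0.0010 | 0.0089 |
| $(0.9,\ 0.95)$ | 0.0345 | 0.3103 |
| $(0.99,\ 0.99)$ | 0.0050 | 0.4975 |

For a fixed system, $\beta_2$ close to one makes the displacement small. For slow systems, a small $K$ further requires $\beta_1(1-\beta_2)\ll1-\beta_1$. This supports the advice in [7] to pair a small $\beta_1$ with a large $\beta_2$. Even so, no fixed pair in $(0,1)^2$ removes the logarithm.

**Normalizing before averaging.** Following LaProp [13], replace the normalized step in (2) by

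$$\xi_k=\beta_1\xi_{k-1}+\delta_1\,G_k(\hat\theta_{k-1})\oslash(\sqrt{v_k}+c_0\mathbf1),\qquad \xi_0=0.$$

Its frozen version is a geometric average of momentum-free steps, so its mean field is the field $h$ for $\beta_1=0$. The moment bounds, the Lipschitz bound and (10) survive this averaging, so Lemma 1 still applies. The modified algorithm therefore settles in $\{\theta\}$ for every $\beta_1$. This holds for all $\beta_2$ when $d=1$, and for $\delta_2\le\delta_*$ in any order.

## VI. Conclusion

When the regressors are generated by the system itself, Adam with momentum identifies a system with too little memory. For first-order systems this holds for all hyperparameters, and the time constant is underestimated by a factor asymptotic to $K\log T$. For higher-order systems and $\beta_2$ close to one, the output variance is underestimated.

The results take the small-stepsize limit first and give no rate in the stepsize. We have not shown that the interval $J$ is a single point outside the range of Theorem 3. Extending the logarithmic law to a slow pole of a higher-order system remains open.
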